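# The Price of Hiring Few Annotators in Cost Optimal PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a PAC learner loses by buying its labels from at most $r$ noisy annotators, when it could have divided the order among any number of them. For every fixed $r$, we show that the worst ratio of the two optimal costs, over all concept classes and prices, is $\Theta\big((\log(1/\epsilon))^{1/(2r)}\big)$, where $\epsilon$ is the target error. Thus a single supplier can be too expensive by a factor of order $\sqrt{\log(1/\epsilon)}$ but no more, and no fixed number of suppliers is always within a constant of optimal. First, we take the noise rates to be known, and describe the feasible annotation plans of every finite class, up to this factor, by $r$ linear inequalities. Next, we let the annotators be strategic. We show that every incentive compatible procurement auction can be turned into one with at most $r$ winners at the same price, and we give an explicit auction with $r$ lots.

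## 1 Background

A learner who buys labels usually faces several suppliers, of whom the more accurate charge more. [Garg et al., 2012] formalized this situation in the classification noise model of [Angluin and Laird, 1988]. An *annotation plan* specifies how many examples each annotator supplies. They gave one linear inequality under which a plan suffices for the Minimum Disagreement Algorithm, and designed a procurement auction for that constraint. Their auction gives the whole contract to one annotator.

A single winner is what one linear constraint produces. We ask whether the learning problem itself justifies it. It might seem to, since all annotators sample from the same distribution and differ only in one number. However, the value of accuracy depends on the task. For answering many independent yes/no questions, a clean label is worth a constant number of labels with noise rate $1/4$. For locating one positive instance among $1/\epsilon$, it is worth about $\log(1/\epsilon)$ of them. One concept class can pose both tasks, along with many intermediate ones.

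Earlier work falls mainly in two groups. (1) For a single source, noise can introduce a logarithmic factor [Massart and Nédélec, 2006], [Raginsky and Rakhlin, 2011] that is absent without noise [Hanneke, 2016]. [Zhivotovskiy and Hanneke, 2016] describe this effect class by class through local entropy. Their bounds match, under a regularity condition on the class, for noise levels bounded away from $0$ and $1/2$. (2) For several corrupted sources, [van Rooyen and Williamson, 2018] and [Scott and Zhang, 2019] prove risk bounds in which each source is summarized by one quality coefficient. Crowdsourced PAC learning [Awasthi et al., 2017], [Heinecke and Reyzin, 2019] allows an instance to be labeled repeatedly, and [Harding et al., 2026] study costly sources that differ in the populations they sample.

The closest question comes from economics. Extending [Moscarini and Smith, 2002], [Baker, 2022] studies the demand for several sources in a fixed finite decision problem as information becomes cheap. There, mixing can pay because different sources separate different pairs of states. We instead determine how large the gain from mixing can be in PAC learning, for sources that are totally ordered by accuracy. Our contributions are as follows.

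- For every finite class and every $r$, we give $r$ linear inequalities that are necessary for a plan to be feasible. They become sufficient when scaled by $O\big(r^2\log(2r)(\log(1/\epsilon))^{1/(2r)}\big)$ (Theorem 1). This covers arbitrary mixtures of noise rates in $[0,1/2)$, with no regularity condition on the class.

- We determine the price of hiring at most $r$ annotators, up to a factor depending only on $r$ (Theorem 2).

- We show that strategic behavior does not increase the order of this price (Theorem 3), and we give an explicit auction (Theorem 4). The benchmark is the best mechanism combined with the best learning algorithm.

Our learner uses weighted majority [Littlestone and Warmuth, 1994] with abstention, an idea found in [Freund et al., 2004] and [Sayedi et al., 2010]. The two martingales in Lemma 4 are adapted from [Aden-Ali et al., 2023]. Preserving incentives by decomposing a scaled allocation is due to [Lavi and Swamy, 2011].

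## 2 PAC Learning and Bounds for a Given Class

In this section, we define the model and describe the feasible plans of a given class. Let $\mathscr C$ be a class of at least three concepts on a finite instance space $\mathscr X$. We view concepts both as sets and as boolean functions. The target $f\in\mathscr C$ and the distribution $D$ are unknown. Each example from annotator $i$ is an independent instance $x\sim D$, together with the label $f(x)$ flipped independently with probability $\eta_i$. The learner has no other data.

Throughout, $0<\epsilon\le1/16$ and $0<\delta\le1/8$. All noise rates lie in $[\eta_{\min},1/2)$, where $\eta_{\min}\in[0,1/3]$ may be zero. We write
$$\tau=\log(1/\delta),\qquad \Lambda=\log\big(1/\max\{\epsilon,\eta_{\min}\}\big)>1 .$$
The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants, and $C,C_1,C_2,C_3$ are sufficiently large absolute constants.

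### 2.1 Annotation plans and local entropy

We use the following definitions.

- A plan $\mathbf m=(m_1,\dots,m_n)\in\mathbb N_0^n$ is **feasible** if some learner, given $m_i$ examples from each annotator $i$, has error at most $\epsilon$ with probability at least $1-\delta$, for every $D$ and every $f\in\mathscr C$. The learner knows $\mathscr C$ and the noise rates. It may be randomized and may output any function.

- Let $K(\eta)=\log\frac{1-\eta}{\eta}$. The **value at level** $L\ge1$ of a label, and of a plan, is
$$\psi_L(\eta)=(1-2\eta)\min\{L,K(\eta)\},\qquad \Psi_L(\mathbf m)=\sum_i m_i\psi_L(\eta_i).$$

- Under a distribution $P$, the distance between $h$ and $h'$ is $P(h\Delta h')$. A **$u$-packing** is a set of concepts whose pairwise distances exceed $u/4$, and which all lie within distance $u$ of some function $g$, called its center.

- For $0<\rho\le1$, the **local entropy** $H(\rho)$ is one plus the logarithm of the largest size of a $u$-packing, over all $P$ and all $u\in[\rho,1]$.

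The function $H$ is non-increasing. For $1\le L\le L'$, we have
$$\psi_L\le\psi_{L'}\le (L'/L)\,\psi_L,\qquad \psi_L\le L,\qquad 1-2\eta=\tanh(K/2)\ge0.4\min\{1,K\}.\tag{1}$$

We need two standard facts. First, a class of VC dimension $d$ has at most $e(d+1)(2e/t)^d$ concepts at pairwise distances above $t$, under any distribution [Haussler, 1995]. Second, by the Gilbert–Varshamov bound, for $q\ge2$ there are at least $q^{k/6}$ words in $[q]^k$ at pairwise Hamming distances above $k/4$. Applied to a shattered set, the second fact gives $d\lesssim H(1)$.

**Lemma 1** *For every $\rho\in(0,1]$, we have $H(\rho/2)\lesssim H(\rho)$.*

**Proof:** Take a $u$-packing of size $e^h$ under $P$, with $u\ge\rho/2$. We show that $h\lesssim H(\rho)$. This is clear if $u\ge\rho$, and it follows from Haussler's bound if $\rho>1/4$. So assume $u<\rho\le1/4$. Identify each concept with its symmetric difference with the center, and put $b=\lceil2e^{41}\rceil$.

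We maintain a family $F$, initially the whole packing, and a region $U$, initially empty. Call $S\in F$ *heavy* if $P(S\setminus U)>u/16$. Repeat the following steps.

1. If at most half of $F$ is heavy, stop.
2. Choose a maximal family $G$ of heavy sets whose pairwise intersections have mass at most $u/b$ outside $U$. If $|G|\ge e^{h/(2b)}$, stop.
3. Every heavy $S$ satisfies $P((S\cap T)\setminus U)>u/b$ for some $T\in G$, possibly $T=S$. Choose the $T$ that serves the most heavy sets. Replace $F$ by those sets, and $U$ by $U\cup T$.

Step 3 adds more than $u/b$ to $P(S\cap U)$ for each surviving $S$. It is therefore executed at most $b$ times, and $P(U)\le bu$ throughout.

Suppose we stop in step 1. Then at least $2^{-b-1}e^{h/2}$ sets are not heavy, and any two of them differ on mass more than $u/8$ inside $U$. Haussler's bound under $P(\cdot\mid U)$, with $t=1/(8b)$, gives $h\lesssim d\lesssim H(\rho)$. (If there is only one such set, then $h\lesssim1$.)

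Suppose we stop in step 2. Let $k=\lfloor h/(16b)\rfloor$, which we may assume is positive, and keep $\lceil e^{8k}\rceil$ members of $G$. Draw $N=\lfloor k/\rho\rfloor$ points from $P$, and discard those in $U$. A kept set has mass $p\in(\rho/32,\rho)$ outside $U$. It therefore contains exactly $k$ of the remaining draws with probability
$$\binom Nk p^k(1-p)^{N-k}\ge(Np/k)^ke^{-2Np}\ge64^{-k}e^{-2k}\ge e^{-7k}.$$
Two kept sets share at least $j=\lceil k/2\rceil$ of the remaining draws with probability at most $\binom Nj(u/b)^j\le(2e/b)^j\le e^{-20k}$. The expected number of such pairs is less than one.

Delete one set from each such pair. For some outcome, we are left with at least $e^k-1$ sets that contain exactly $k$ draws each and pairwise share fewer than $k/2$. Under the empirical distribution of the remaining draws, they form a packing at a scale of at least $k/N\ge\rho$. Hence $H(\rho)\ge k\gtrsim h$. Q.E.D.

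### 2.2 Necessary conditions for feasibility

The highest level that we will need is $L^*=\max\{1,\min\{\Lambda,H(\epsilon)/\tau\}\}$.

**Lemma 2** *Every feasible plan satisfies:*

*(a) $\epsilon\Psi_L\gtrsim H(\max\{\epsilon,e^{-L}\})$ for all $L\ge1$;*

*(b) $\epsilon\Psi_{L^*}\gtrsim H(\epsilon)$;*

*(c) $\epsilon\Psi_L\gtrsim L\tau$ for $1\le L\le L^*$.*

**Proof:** Let $\mathbb P_h$ be the law of the data and the learner's output when the labels are generated from a function $h$. We first show that, whenever $D(h\Delta g)\le8\epsilon$ and $L\ge1$, every event $E$ satisfies
$$\mathbb P_h(E)\ge1-\delta\ \text{ and }\ \mathbb P_g(E)\le\delta^L\quad\Longrightarrow\quad\epsilon\Psi_L\ge L\tau/96.\tag{2}$$
Put $s=1/(2L)$. Hölder's inequality on $E$ and on its complement gives $\sum\mathbb P_h^{1-s}\mathbb P_g^s\le2\sqrt\delta\le\delta^{1/6}$. This sum is a product over the examples of factors $1-D(h\Delta g)\gamma$, where
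$$\gamma=(1-\eta)(1-e^{-sK})-\eta(e^{sK}-1)\le(1-2\eta)\min\{1,sK\}\le\psi_L(\eta)/L .$$
(For $\eta=0$, read $\gamma=1$.) Since $8\epsilon\le1/2$, the product is at least $\exp(-16\epsilon\Psi_L/L)$. This proves (2).

As $|\mathscr C|\ge3$, some two concepts differ at one point and agree at another. Give these points masses $8\epsilon$ and $1-8\epsilon$. Applying (2) to the event that the output is within $\epsilon$ of the first concept, we get
$$\epsilon\Psi_1\ge\tau/96.\tag{3}$$

Now fix $\rho\in[8\epsilon,1]$ and write $H=H(\rho)$. If $H\le4\tau$, then (3) gives $\epsilon\Psi_L\gtrsim H$ for every $L$, which is all we need below. So assume $H>4\tau>8$.

Take a $u$-packing under $P$ that attains $H$, and any point $x_0$. At least half of its concepts, hence at least $e^{H/2}$, have the same label at $x_0$. Keep these, and give the center $g$ that label at $x_0$. Let $D$ draw from $P$ with probability $8\epsilon/u$ and return $x_0$ otherwise. Under $D$, the kept concepts are within $8\epsilon$ of $g$ and more than $2\epsilon$ apart.

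For (a), take $\rho=\max\{8\epsilon,e^{-L}\}$ and choose the target uniformly among the kept concepts. We bound the mutual information between the target and one example in two ways. Comparison with the law generated by $g$ gives the bound $8\epsilon(1-2\eta)K$. It is also at most the conditional entropy of the true label given the instance. By concavity, this is at most $(8\epsilon/u)\cdot u\log(e/u)\le16\epsilon L$. By (1), the smaller of the two bounds is at most $40\epsilon\psi_L(\eta)$. The examples are independent given the target, so Fano's inequality yields
$$40\epsilon\Psi_L\ge\tfrac78\cdot\tfrac H2-\log2\ge H/4.$$
Lemma 1 now gives (a).

For (b), take $\rho=8\epsilon$, so that $H\gtrsim H(\epsilon)$. The events that the output is within $\epsilon$ of a given kept concept are disjoint. One of them has $\mathbb P_g$-probability at most $e^{-H/2}=\delta^L$, where $L=H/(2\tau)$. By (2), $\epsilon\Psi_L\gtrsim H$, which proves (b) if $L^*\ge L$. Otherwise $L^*=\Lambda$. Either $\Lambda=\log(1/\epsilon)$ or $\Lambda\ge K(\eta_i)$ for all $i$. In both cases $\Psi_\Lambda=\Psi_{\log(1/\epsilon)}$, and (b) follows from (a).

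Finally, (c) is (3) when $L^*=1$. Otherwise $H(\epsilon)\ge L^*\tau$, and (c) follows from (b) and $\Psi_L\ge(L/L^*)\Psi_{L^*}$. Q.E.D.

### 2.3 Learning with abstention

We now show what value at level $L$ can buy. It lets the learner classify accurately outside a region about $e^{3L}$ times as large as the permitted error. That region can then be handed to a lower level.

**Algorithm 1 (Abstaining Vote)** *The input is a level $L$, a finite set $V$ of concepts, and a sequence of examples with known noise rates. Each $v\in V$ starts with weight $w(v)=1$. At an instance $x$, announce a label if it carries more than a $1-e^{-L}$ fraction of the weight, and otherwise announce $\bot$. On seeing the label $y$, with noise rate $\eta$, multiply the weight of each $v$ with $v(x)\ne y$ by $e^{-\lambda}$, where $\lambda=\min\{L,K(\eta)\}/2$.*

The **loss** of an announcement at $x$ is $0$ for $f(x)$, $e^{-2L}$ for $\bot$, and $1$ for the wrong label. The **importance** of an example is $\omega=\psi_L(\eta)/L\in(0,1]$.

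**Lemma 3** *Fix the instances and noise rates of the sequence. Let $W$ be the total loss of Algorithm 1, weighted by importance. If some $v^*\in V$ differs from $f$ on examples of total importance at most $B$, then*
$$\mathbb E\,e^{W/32}\le|V|^{1/(2L)}e^{B/2}.$$

**Proof:** For the analysis, give $f$ a weight that is updated by the same rule, and let $Z=\sum_{v\in V}w(v)/w(f)$. Consider a step at which a fraction $p$ of the weight opposes $f(x)$. The quantity $Z^{1/L}$ is multiplied by a factor with conditional mean
$$\mu=(1-\eta)(1-p+pe^{-\lambda})^{1/L}+\eta(1-p+pe^{\lambda})^{1/L}.$$
We claim that $\mu\le1-\omega\cdot\mathrm{loss}/16$. Put $z=\lambda/L\le1/2$, so that $\omega=2z(1-2\eta)$. Jensen's inequality gives $\mu\le1-p\Gamma/L$, where, because $\lambda\le K/2$,
$$\Gamma=(1-\eta)(1-e^{-\lambda})(1-e^{\lambda-K})\ge\tfrac12(1-2\eta)(1-e^{-\lambda})\ge\omega/8.$$
This settles the claim for a correct announcement. Three cases remain.

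- If the algorithm abstains, then $p\ge e^{-L}$, so $p\Gamma/L\ge\omega e^{-2L}/8$.
- If it errs and $\lambda\le1$, then $p>1/2$ and $\Gamma\ge(1-2\eta)\lambda/4=L\omega/8$.
- If it errs and $\lambda>1$, then $\eta<1/8$ and $1-p+pe^{-\lambda}\le e^{-2\lambda}+e^{-\lambda}\le e^{-\lambda/2}$. Hence
$$\mu\le(1-\eta)e^{-z/2}+\eta e^z\le1-\tfrac78(0.44z)+\tfrac18(1.3z)\le1-\omega/10 .$$

The loss at a step is determined before its label is seen. The claim therefore gives $\mathbb E[Z^{1/L}e^{W/16}]\le|V|^{1/L}$ at the end of the sequence.

Let $Y=w(f)/w(v^*)$, so that $YZ\ge1$. Each example on which $v^*$ differs from $f$ contributes to $\mathbb E\,Y^{1/L}$ the factor
$$(1-\eta)e^z+\eta e^{-z}\le e^{z(1-2\eta)+z^2/2}\le e^{\omega}.$$
Here we used Hoeffding's lemma, and then $z\le\min\{1,K\}/2$ with (1). So $\mathbb E\,Y^{1/L}\le e^B$, and the Cauchy–Schwarz inequality completes the proof. Q.E.D.

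A **batch** is a set of fresh examples with prescribed annotators, and its value $\Psi_L$ is that of the corresponding plan. The **risk** of a possibly randomized rule on a region $A$ is $\sum_{x\in A}D(x)\,\mathbb E[\text{loss at }x]$.

**Lemma 4** *Let $0<s\le\alpha\le1$, $0<\beta\le1/2$ and $L\ge1$. Suppose the learner holds a region $A$ with $D(A)\le\alpha$, and a function $g:A\to\{0,1\}$ that differs from $f$ on mass at most $s$. From a batch with*
$$\Psi_L\ge C_1\big(H(s/\alpha)+L\log(1/\beta)\big)/s,$$
*it can compute a rule $A\to\{0,1,\bot\}$ whose risk is at most $s/16$ with probability at least $1-\beta$.*

**Proof:** Let the batch have $m$ examples, of total importance $\Omega=\Psi_L/L$. Shuffle it uniformly. Let $x_t$ and $\omega_t$ be the instance and importance of example $t$. Let $U_t$ be the multiset of those among the first $t$ examples whose instances lie in $A$. Put $I=\{t:m/2<t\le m\}$, $\theta=2^{-15}$ and $y=\log(6/\beta)$.

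*Covers.* On a multiset $U$ of examples in $A$, measure the distance between two functions by the total importance of the examples where they differ. Let $V(U)$ be a smallest nonempty set of concepts such that every concept within $2s\Omega$ of $g$ is within $\theta s\Omega$ of a member. We choose it as a function of the unordered instances and noise rates alone.

Suppose $U$ is nonempty and has importance at most $2\alpha\Omega$. After normalization to a probability distribution, we are covering a ball of radius $u\in[s/\alpha,1]$. A maximal $u$-packing in this ball covers it by balls of radius $u/4$. Repeating this eight times and using Lemma 1, we get
$$\log|V(U)|\lesssim H(s/\alpha).\tag{4}$$

*Predictors.* Define a randomized rule $h_t$ as follows. Given $x\in A$, add it to $U_{t-1}$ as an unlabeled example with the noise rate of example $t$. Order the resulting multiset $U$ uniformly at random. Run Algorithm 1 with $V(U)$ until the added example is reached, and return the announcement made there.

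Let $\xi_t\in[0,1]$ be $\omega_t$ times the expected loss of $h_t$ at $x_t$, with $\xi_t=0$ if $x_t\notin A$. Let $M_t$ be the weighted loss $W$ of a complete run on $U_t$ with $V(U_t)$, averaged over all orderings. Put $M=\sum_{t\in I}M_t/t$.

*Two martingales.* Given all the noise rates and the first $t-1$ examples, $\xi_t$ has mean $\omega_t\,\mathrm{risk}(h_t)$. In the reverse direction, let $\mathcal G_t$ be generated by the first $t$ examples as an unordered multiset and the later examples in order. Then $\xi_t$ is $\mathcal G_{t-1}$-measurable, and exchangeability gives $\mathbb E[\xi_t\mid\mathcal G_t]=M_t/t$.

For adapted variables $\xi_t\in[0,1]$ with conditional means $\mu_t$, both $\exp\sum(\xi_t-2\mu_t)$ and $\exp\sum(\mu_t/2-\xi_t)$ have mean at most one. We use the first in the reverse direction and the second in the forward direction. Except with probability $2\beta/6$,
$$\sum_{t\in I}\omega_t\,\mathrm{risk}(h_t)\le2\sum_{t\in I}\xi_t+2y\le4M+4y.\tag{5}$$

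*Bounding the risk.* Consider three events: $U_m$ has importance at most $2\alpha\Omega$; the target is within $2s\Omega$ of $g$ on $U_m$; and $\sum_{t\in I}\omega_t\ge\Omega/4$. Each fails with probability at most $e^{-s\Omega/16}\le\beta/6$. This follows from Chernoff bounds, which also hold for sampling without replacement [Hoeffding, 1963].

Condition on instances and noise rates for which all three events hold. As $\sum_{t\in I}1/t\le1$, Lemma 3, (4) and Jensen's inequality give
$$\mathbb E\,e^{M/32}\le\exp\big(O(H(s/\alpha)/L)+\theta s\Omega/2\big).$$
Hence $M\le16\theta s\Omega+O(H(s/\alpha)/L+y)$, except with probability $\beta/6$. By (5), the mixture of the rules $h_t$, $t\in I$, with weights proportional to $\omega_t$, has risk at most
$$256\,\theta s+O\big(H(s/\alpha)+Ly\big)/\Psi_L\le s/48 .$$
At each point, output the most likely of the mixture's three announcements. This at most triples the risk. Q.E.D.

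The next lemma divides one batch among tasks at different levels.

**Lemma 5** *Consider finitely many levels $L_j$ and demands $N_j\ge L_j$. If a batch satisfies $\sum_jN_j/\Psi_{L_j}\le1/4$, then it has disjoint sub-batches, the $j$th of which has value at least $N_j$ at level $L_j$.*

**Proof:** Choose powers of two $q_j$ with $2N_j/\Psi_{L_j}\le1/q_j<4N_j/\Psi_{L_j}$. Since $\sum_j1/q_j\le1$, we can greedily choose disjoint residue classes with moduli $q_j$, taking the moduli in increasing order. Sort the examples by increasing noise rate, and give task $j$ the positions in its class. Along this order, $\psi_{L_j}$ is non-increasing and at most $L_j$. So task $j$ receives value at least $\Psi_{L_j}/q_j-L_j\ge N_j$. Q.E.D.

**Lemma 6** *Let $0<\sigma<\alpha\le1$, $0<\beta\le1/2$ and $L\ge1$. Given a region $A$ with $D(A)\le\alpha$ and a batch with*
$$\Psi_L\ge C_2\big(H(\sigma/\alpha)+L\log(1/\beta)\big)/\sigma,$$
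*the learner can compute a rule on $A$ that, with probability at least $1-\beta$, errs on mass at most $\sigma$ and abstains on mass at most $e^{3L}\sigma$.*

**Proof:** Start with $g=0$. Run one round for each of $s=\alpha,\alpha/2,\alpha/4,\dots$ that exceeds $\sigma$. At the start of a round, $g$ is boolean on the current region and errs there on mass at most $s$.

If $s>L\sigma$, apply Lemma 4 at level $1$ with failure probability $\beta L\sigma/(4s)$, and replace $\bot$ by $0$. The new error is at most $e^2s/16<s/2$.

If $s\le L\sigma$, apply Lemma 4 at level $L$ with failure probability $\beta\sigma/(4s)$. Remove from the region the points where the new rule abstains. Their mass is at most $e^{2L}s/16$, and the new error is at most $s/16$.

The final rule abstains on the removed points, whose total mass is at most $e^{2L}L\sigma/8\le e^{3L}\sigma$. Its error is at most $\sigma$, and the failure probabilities sum to at most $\beta$.

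It remains to supply the examples. Write $H=H(\sigma/\alpha)$. Summing over the geometric sequence of values of $s$, rounds of the first kind demand $O(H+\log(1/\beta))/(L\sigma)$ in total at level $1$. Rounds of the second kind demand $O(H+L\log(1/\beta))/\sigma$ at level $L$. Since $\Psi_1\ge\Psi_L/L$, Lemma 5 applies. Q.E.D.

### 2.4 Feasible annotation plans

For an integer $r\ge1$, put
$$R=\Lambda^{1/(2r)},\qquad \ell_k=R^{2k-1}\quad(k=1,\dots,r),\qquad\kappa=C\,r^2\log(2r)\,R .$$
We can now describe the feasible plans.

**Theorem 1** *There are numbers $Q_1,\dots,Q_r$, depending only on $\mathscr C,\epsilon,\delta,\eta_{\min}$ and $r$, such that the following hold for every collection of annotators.*

*(i) Every feasible plan satisfies $\sum_im_i\psi_{\ell_k}(\eta_i)\ge Q_k$ for all $k$.*

*(ii) Every plan with $\sum_im_i\psi_{\ell_k}(\eta_i)\ge\kappa Q_k$ for all $k$ is feasible.*

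*Moreover, each $Q_k$ is either zero or at least $r\ell_k/\kappa$.*

*Remark:* One inequality describes the feasible plans within a factor $O(\sqrt{\log(1/\epsilon)})$. With $r=\lceil\log\Lambda\rceil$ inequalities, the factor is polynomial in $\log\log(1/\epsilon)$.

**Proof:** Let $J=\lceil\log_2L^*\rceil$, and let $L_j=\max\{1,L^*/2^j\}$ for $0\le j\le J$. Define
$$B_0=\frac{H(\epsilon)+L_0\tau}{\epsilon},\qquad B_j=\frac{H(\max\{\epsilon,e^{-7L_j}\})+L_j\tau}{\epsilon}\quad(j\ge1).$$
By Lemma 2 and $\Psi_{7L}\le7\Psi_L$, every feasible plan has $\Psi_{L_j}\ge B_j/C_3$ for all $j$.

Assign each $j$ to a $k$ that minimizes $\max\{L_j/\ell_k,\ell_k/L_j\}$, and call the minimum $t_j$. Since $1\le L_j\le R^{2r}$, we have $t_j\le R$. Set
$$Q_k=\max_{j\text{ assigned to }k}\ \frac{B_j}{C_3}\min\{1,\ell_k/L_j\},$$
with $Q_k=0$ if no $j$ is assigned to $k$. Then (i) follows from (1). Since $B_j\ge L_j$, a nonzero $Q_k$ is at least $\ell_k/(C_3R)\ge r\ell_k/\kappa$.

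Now consider a plan as in (ii). By (1), it satisfies
$$\Psi_{L_j}\ge\kappa B_j/(C_3t_j).\tag{6}$$
Apart from $j=J$, the numbers $t_j$ on either side of a given $\ell_k$ form a geometric progression with ratio two, bounded by $R$. Therefore
$$\sum_j(t_j/R)^{1/4}\lesssim r.\tag{7}$$
We divide the error and the failure probability according to the weights
$$w_j=\gamma\Big(2^{-j/2}+r^{-1}\sqrt{t_j/R}\Big).$$
By (7), we can choose the absolute constant $\gamma>0$ so that $\sum_jw_j\le1/(1+e^3)$. Consecutive $t_j$ differ by a factor of at most two, and hence so do consecutive $w_j$.

The learner runs stages $j=0,\dots,J$ on disjoint batches. Stage $j$ applies Lemma 6 at level $L_j$, with $\sigma_j=\epsilon w_j$ and $\beta_j=\delta w_j$. Stage $0$ works on all of $\mathscr X$, with $\alpha_0=1$. Stage $j\ge1$ works on the region where stage $j-1$ abstained, with
$$\alpha_j=\min\{1,e^{3L_{j-1}}\sigma_{j-1}\}>\sigma_j.$$
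Each point gets its label from the first stage that does not abstain on it, and gets $0$ if every stage abstains. Since $L_J=1$, with probability at least $1-\delta$ the total error is at most $\sum_j\sigma_j+e^3\sigma_J\le\epsilon$.

We check that the plan can supply the stages. For $j\ge1$, the inequalities $L_{j-1}\le2L_j$ and $\sigma_{j-1}\le2\sigma_j$ give $\sigma_j/\alpha_j\ge e^{-7L_j}$. We also have $\sigma_j/\alpha_j\gtrsim\epsilon$ for every $j$. For $j\le2$, this holds because $w_j\ge\gamma/2$. For $j\ge3$, it holds because $L_j\le\max\{1,\tfrac18\log(1/\epsilon)\}$. By Lemma 1, the demand of stage $j$ is therefore
$$N_j\lesssim B_j\log(e/w_j)/w_j.$$
Using (6), then $w_j\ge\gamma r^{-1}\sqrt{t_j/R}$, and then (7), we obtain
$$\sum_j\frac{N_j}{\Psi_{L_j}}\lesssim\frac1\kappa\sum_j\frac{t_j\log(e/w_j)}{w_j}\lesssim\frac{rR\log(2r)}{\kappa}\sum_j(t_j/R)^{1/4}\lesssim\frac1C .$$
For large $C$, Lemma 5 provides the batches. Q.E.D.

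## 3 Cost Optimal Procurement from Few Annotators

We now let annotator $i$ incur a cost $c_i>0$ per label. We first treat complete information, and then private information.

### 3.1 The Price of $r$ Annotators

Let $OPT$ be the least cost $\sum_ic_im_i$ of a feasible plan. Let $OPT_r$ be the least cost of a feasible plan with at most $r$ nonzero entries. For given $\epsilon,\delta$ and $\eta_{\min}$, the **price of $r$ annotators**, denoted $\pi_r$, is the supremum of $OPT_r/OPT$ over all classes, annotators and costs.

The upper bound comes from a rounding procedure that never looks at the costs.

**Lemma 7** *For every feasible plan $\mathbf m$, there is a random plan with mean $2\kappa\mathbf m$ that is always feasible and always has at most $r$ nonzero entries.*

**Proof:** Consider the polytope of all $z\in\mathbb R_{\ge0}^n$ with $\Psi_{\ell_k}(z)=2\kappa\Psi_{\ell_k}(\mathbf m)$ for $k=1,\dots,r$. It is bounded and contains $2\kappa\mathbf m$, and each of its vertices has at most $r$ nonzero entries. Choose a random vertex with mean $2\kappa\mathbf m$. Round each entry randomly to an adjacent integer, preserving its mean.

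By Theorem 1(i), the vertex has $\Psi_{\ell_k}\ge2\kappa Q_k$. Rounding loses at most $r\ell_k$, which is at most $\kappa Q_k$ unless $Q_k=0$. So Theorem 1(ii) applies. Q.E.D.

**Theorem 2** *For all $r\ge1$, $\epsilon\le1/16$ and $\delta\le1/8$,*
$$\frac1r\,\Lambda^{1/(2r)}\ \lesssim\ \pi_r\ \lesssim\ r^2\log(2r)\,\Lambda^{1/(2r)}.$$
*The lower bound holds with noise rates in $(0,1/3]$ and costs that are a strictly decreasing function of the noise rate.*

**Proof:** Lemma 7 gives $\pi_r\le2\kappa$. For the lower bound, since $\pi_r\ge1$, we may assume $R\ge4$. Let $T=\lfloor R/2\rfloor\ge2$, and let $d$ be a large multiple of $T^r$. For $j=0,\dots,r$, put
$$L_j=T^{2j}\le\Lambda/4,\qquad d_j=d/T^j .$$
Annotator $j$ has $K(\eta_j)=3L_j$ and cost $c_j=\sqrt{K(\eta_j)/3}=T^j$. Note that $\eta_{\min}\le e^{-\Lambda}\le\eta_j<1/20$.

The instance space is the disjoint union of blocks $\mathscr X_j=[d_j]\times[2^{L_j}]$. The concepts are the sets that lie in a single block $\mathscr X_j$ and have at most $d_j$ points.

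*Omitting an annotator is expensive.* Regard the words of a Gilbert–Varshamov code in $[2^{L_j}]^{d_j}$ as subsets of $\mathscr X_j$. Under the uniform distribution on $\mathscr X_j$, they form a $2^{-L_j}$-packing centered at the empty set. Hence $H(e^{-L_j})\gtrsim d_jL_j=dT^j$. By Lemma 2(a), every feasible plan has $\epsilon\Psi_{L_j}\gtrsim dT^j$. On the other hand, for $i\ne j$,
$$\psi_{L_j}(\eta_i)\le\min\{T^{2j},3T^{2i}\}\le3T^{j-1}c_i.$$
A plan with at most $r$ nonzero entries omits some annotator $j$. Therefore $OPT_r\gtrsim dT/\epsilon$.

*Using all annotators is cheap.* Let $\mu_j=12d_j/\epsilon$, and buy $\lceil2\mu_j\rceil$ examples from annotator $j$. The total cost is $O(rd/\epsilon)$. The learner uses a $\mathrm{Poisson}(\mu_j)$ number of these examples. It labels $x\in\mathscr X_j$ positive exactly when they contain more positive than negative labels for $x$. The probability of running out of examples tends to zero as $d\to\infty$, so we analyze an unlimited supply.

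At a point $x\in\mathscr X_j$ of mass $p$, the numbers $N^+$ of correct labels and $N^-$ of incorrect labels are independent Poisson variables. With $K=3L_j$,
$$\mathbb E\,e^{K(N^--N^+)/2}=\exp\Big(-\mu_jp\big(1-2\sqrt{\eta_j(1-\eta_j)}\big)\Big)\le e^{-\mu_jp/2}.$$
Thus $x$ is misclassified with probability at most $b_xe^{-\mu_jp/2}$, where $b_x=1$ if $f(x)=1$, and $b_x=e^{-K/2}$ otherwise. Since $(2e^{-3/2})^{L_j}\le2^{-j}$,
$$\sum_{x\in\mathscr X_j}b_x\le S_j:=d_j\big(\mathbf 1(f\cap\mathscr X_j\ne\emptyset)+2^{-j}\big).$$

Let $E_j$ be the misclassified mass in $\mathscr X_j$. Different points are independent, so $\mathbb E\,e^{\mu_jE_j/2}\le\prod_x(1+b_x)\le e^{S_j}$. Hence $E_j\le4S_j/\mu_j$, except with probability $e^{-S_j}$. The target meets at most one block, so $\sum_j4S_j/\mu_j\le\epsilon$. For large $d$, the total failure probability is below $\delta$. Thus $OPT\lesssim rd/\epsilon$, and $\pi_r\gtrsim T/r\gtrsim R/r$. Q.E.D.

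Theorem 2 says when a single winner is justified. One annotator is within a constant of optimal, for all classes and prices, exactly when $\max\{\epsilon,\eta_{\min}\}$ stays bounded away from zero.

### 3.2 Preserving Incentive Compatibility

Suppose each annotator has a private type that determines his noise rate and his cost. In the model of [Garg et al., 2012], the type is $\eta_i$ and the cost is a known function $c(\eta_i)$. A **mechanism** $(a,p)$ maps the reported types to a plan $a$ and payments $p$. Annotator $i$ has utility $p_i-c_ia_i$, averaged over any coins of the mechanism. We call the mechanism:

- **PAC compatible** if truthful reports always produce a feasible plan;
- **DSIC** if reporting truthfully maximizes each annotator's utility whatever the others report, and **BIC** if it does so on average over the others' truthful reports;
- **IR** if truthful reporting gives every type a nonnegative expected utility.

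PAC compatibility here refers to actual feasibility, so it does not commit the buyer to any particular algorithm or sample bound.

**Theorem 3** *For every PAC compatible mechanism, there is a randomized PAC compatible mechanism that never hires more than $r$ annotators and whose expected payment is $2\kappa$ times as large. It retains whichever of DSIC, BIC and IR the original satisfies. In general, the factor cannot be of smaller order than $\Lambda^{1/(2r)}/r$.*

**Proof:** Run the original mechanism. Its plan $a$ is feasible for the reported noise rates. Replace it by the random plan of Lemma 7, and pay $2\kappa p$. For every true type and every profile of reports, each utility is multiplied by exactly $2\kappa$. This preserves all three properties.

For the last claim, take the instance of Theorem 2 with only one possible type per annotator. A mechanism that reimburses costs pays $OPT$. Every PAC compatible IR mechanism with at most $r$ winners pays at least $OPT_r$ in expectation. Q.E.D.

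### 3.3 An Auction with $r$ Lots

Finally, we give a deterministic auction in the model of [Garg et al., 2012], taking $\eta_{\min}=0$. The noise rates are independent, with positive densities $\phi_i$ and distribution functions $\Phi_i$ on $[0,1/3]$. The cost function $c$ is positive, continuously differentiable and strictly decreasing. The virtual cost is $v_i=c-(1-\Phi_i)c'/\phi_i>0$.

We use two facts from the theory of [Myerson, 1981], as adapted in Section 3 of [Garg et al., 2012]. First, every BIC and IR mechanism has expected payment at least $\mathbb E\sum_iv_i(\eta_i)a_i(\eta)$. Second, if each $a_i$ is non-decreasing in $\eta_i$, then the payments
$$p_i(\eta)=a_i(\eta)c(\eta_i)-\int_0^{\eta_i}a_i(t,\eta_{-i})\,c'(t)\,dt\tag{8}$$
make the mechanism DSIC and IR, and attain that bound.

**Regularity Condition:** Each function $v_i/\psi_{\ell_k}$ is non-increasing. This is the analogue of the condition in [Garg et al., 2012], imposed at each of the $r$ levels.

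**Algorithm 2 (Lot Auction)** *Collect the reported noise rates. For each $k=1,\dots,r$, find the annotator $i$ with the smallest score $v_i(\eta_i)/\psi_{\ell_k}(\eta_i)$, breaking ties by index. Add $\lceil\kappa Q_k/\psi_{\ell_k}(\eta_i)\rceil$ examples to his contract. Pay according to (8).*

**Theorem 4** *Under the regularity condition, the Lot Auction is DSIC, IR and PAC compatible, and it hires at most $r$ annotators. Its expected payment is at most $2r\kappa$ times that of any BIC, IR and PAC compatible mechanism, with any number of winners.*

**Proof:** Raising one's report cannot lose a lot, by regularity. It cannot shrink a lot either, since $\psi_{\ell_k}$ is decreasing. So the allocation is monotone, and (8) gives DSIC and IR. Theorem 1(ii) gives PAC compatibility.

Fix a profile, and let $s_k$ be the winning score for lot $k$. A nonzero $Q_k$ satisfies $\kappa Q_k\ge\ell_k\ge\psi_{\ell_k}$, so rounding up at most doubles a lot. The virtual cost of our allocation is therefore at most $2\kappa\sum_ks_kQ_k$. By Theorem 1(i), every feasible plan has virtual cost at least $\max_ks_kQ_k$. Taking expectations proves the claim. Q.E.D.

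## 4 Conclusion

Annotators who differ only in their noise rates need not be substitutes, even up to constant factors. For every fixed $r$, restricting the learner to $r$ of them raises the optimal cost by a factor of order $(\log(1/\epsilon))^{1/(2r)}$ in the worst case, and the same factor suffices when they are strategic. Three questions remain open: (1) the dependence on $r$, where our bounds differ by a factor $O(r^3\log(2r))$; (2) whether $O(\log\log(1/\epsilon))$ annotators always come within a constant of the optimum, given that Theorem 2 makes $\Omega(\log\log(1/\epsilon)/\log\log\log(1/\epsilon))$ necessary; and (3) for which classes the lot sizes and the learner can be computed efficiently, since our results count only the cost of labels.
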